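# What a Boltzmann machine can generate in two sweeps of non-convergent MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model trained with short Markov chains from noise reproduces the moments of the data if its training signal vanishes. We ask how small this signal can be made, for a given chain length and the worst data. For the Boltzmann machine with $N$ spins and no hidden units, the answer changes abruptly between one sweep and two. With one sweep, there is an Ising model on which every machine makes an error of at least $1/22$. With two sweeps, every distribution admits a machine that matches its correlations of order $r$ within $O(\sqrt{r/N}\,\log^2 N)$, for all $r$ at once. For fixed $r\ge3$ this rate is optimal up to logarithms. With polynomially bounded couplings, neither polynomially many sweeps nor equilibrium sampling improves its exponent. The upper bound rests on a capacity theorem: two sweeps from noise can generate any dataset of $cN/\log^3N$ configurations, up to $O(\log^2N)$ flipped spins in each. Finally, we reach the same mean-square rate with reversible continuous-time dynamics.

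## 1. Introduction

Energy-based models are often trained with Markov chains that start from noise and stop long before equilibrium. The result is a generator consisting of an energy together with a sampling protocol (Nijkamp et al., 2019; Decelle et al., 2021). Agoritsas, Catania, Decelle and Seoane (2023) showed that this generator matches the moments conjugate to its parameters at any fixed point of training. Away from a fixed point, its error equals the residual gradient.

These statements do not say whether the residual can be small. An experiment in the same paper makes the question concrete. A Boltzmann machine (BM) trained on a two-dimensional Ising model with $k=1$ heat-bath step generated samples as good as with $k=50$. The agreement included fourth-order correlations, which were never fitted. Is one step enough for all data? If not, how many are needed, and how accurate can such a generator be?

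Existing representation results mostly use hidden units. A restricted BM can approximate a distribution using about one hidden unit per point of its support (Le Roux & Bengio, 2008); see Reinhart & De les Coves (2026) for a recent study of deep machines. Symmetric networks can also simulate threshold circuits on extra units, with couplings that decrease along the computation (Parberry & Schnitger, 1989; Orponen, 1996). One could sacrifice $M$ visible spins to play this role and store $M$ samples. Those spins would be wrong, and the mean-square error, of order $1/M+M/N$, would stall at $N^{-1/2}$.

Without hidden units, the closest work concerns associative memory. Hebbian networks retrieve random or Markov-correlated patterns (Komlós & Paturi, 1988; Löwe, 1998), and the pseudo-inverse rule stabilizes linearly independent ones (Personnaz et al., 1985; Kanter & Sompolinsky, 1987). These results concern dynamics started at or near a pattern. Unlearning (Hopfield et al., 1983) and its recent variant Daydreaming (Serricchio et al., 2024) do use chains started from noise, and Daydreaming is a zero-temperature form of short-run training. We know of no guarantee that such networks generate a prescribed dataset from noise.

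In this paper, we determine the worst-case accuracy of the short-run BM, up to logarithms, for correlations of any fixed order $r\ge3$. We first show that one sweep fails already on first and second moments. We then show that two sweeps reach a mean-square error $N^{-1+o(1)}$ on all data. The main new ingredient is an amplifier, whose couplings *increase* along the computation, so that the spins used as workspace can be overwritten with data. Lastly, we prove the matching lower bound and treat reversible dynamics.

## 2. Preliminaries: Short-run sampling of the Boltzmann machine

A BM on $x\in\{\pm1\}^N$ has parameters $\theta=(J,h)$, with energy and local fields

$$E_\theta(x)=-\sum_{i<j}J_{ij}x_ix_j-\sum_i h_ix_i,\qquad F_i(x)=h_i+\sum_{j\ne i}J_{ij}x_j ,$$

where $J$ is symmetric. A heat-bath update sets $x_i=\operatorname{sign}(F_i+\zeta)$, with a fresh noise satisfying $\mathbb P(\zeta>-t)=(1+\tanh t)/2$. A *sweep* updates the spins in the order $1,\dots,N$. In *continuous time*, each spin is updated at the rings of its own rate-one Poisson clock. The initial state $y$ is always uniformly random.

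Let $p_{\mathcal D}$ be the data distribution and $x_I=\prod_{i\in I}x_i$. After a sampling time $k$, the errors are

$$e_I=\langle x_I\rangle_{k,\theta}-\langle x_I\rangle_{p_{\mathcal D}},\qquad \mathcal E^{(r)}=\binom Nr^{-1}\sum_{|I|=r}e_I^2 .$$

The numbers $-e_I$ with $|I|\le2$ are the components of the short-run training signal.

We say that an update has *margin* $\gamma$ if its field has the intended sign and modulus at least $\gamma$. After the energy is multiplied by $N^2$, such an update goes wrong with probability at most $e^{-2N^2\gamma}$. We sometimes write a spin as a bit $s=(1-x)/2$. Its update then favors $s=1$ when the coefficient of $s$ in $-E$ is positive, and the margin is half the modulus of that coefficient.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, and $c,C>0$ are absolute constants. From Section 4 on, $N$ is sufficiently large.

## 3. One sweep: An obstruction

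**Theorem 3.1.** *For every $N\ge4$ there is an Ising model $p_{\mathcal D}$, with finite couplings, such that every BM satisfies $\max_{|I|\le2}|e_I|\ge1/22$ after one sweep. In particular, training with $k=1$ has no fixed point on these data.*

The proof rests on a symmetry: one sweep cannot create odd correlations without creating magnetizations. The output of the sweep is

$$x_i=\operatorname{sign}\Big(h_i+\sum_{j<i}J_{ij}x_j+g_i\Big),\qquad g_i=\sum_{j>i}J_{ij}y_j+\zeta_i .$$

Define $x'$ by the same recursion, with the same $g$ and with $-h$ in place of $h$. Almost surely $x'(g)=-x(-g)$. Since $g$ has a symmetric law, $x'$ is distributed as $-x$.

Let $\delta_i$ be the probability that $x$ and $x'$ differ somewhere among the first $i$ spins. If they first differ at $i$, then $x_i-x_i'=2\operatorname{sign}h_i$. Since $\mathbb E(x_i-x_i')=2\langle x_i\rangle$, it follows that $\delta_i-\delta_{i-1}\le|\langle x_i\rangle|+\delta_{i-1}$. Hence

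$$|\langle x_1x_2x_3\rangle|\le\delta_3\le4|\langle x_1\rangle|+2|\langle x_2\rangle|+|\langle x_3\rangle|. \tag{1}$$

Now consider the integer-valued function $\phi=\tfrac12(2x_4+x_3-x_1-x_2-1)$. It encodes a half adder: each value of $(x_1,x_2)$ extends to exactly one zero $(x_1,\dots,x_4)$, and there $x_3=x_1x_2$. Thus $1-x_1x_2x_3\le2\phi^2$ everywhere. The moduli of the nonconstant coefficients of $\phi^2$ sum to $7$.

Suppose that a machine matches the first and second moments of the uniform law on $\{\phi=0\}$ within $e$. Then $\langle\phi^2\rangle\le7e$, and $|\langle x_i\rangle|\le e$ for $i\le3$. By (1),

$$1-14e\le\langle x_1x_2x_3\rangle\le7e,$$

so $e\ge1/21$. The theorem follows by taking $p_{\mathcal D}\propto e^{-\beta\phi^2}$ with $\beta$ large. ∎

## 4. Two sweeps: Generating an arbitrary dataset

Given patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^N$, a *marking* flips $\xi^\mu$ on a set $W_\mu$, with the sets $W_\mu$ pairwise disjoint. We denote the marked patterns by $\tilde\xi^\mu$. A marking changes the empirical mean of $x_I$ by at most $2|I|/M$.

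**Theorem 4.1.** *Let $M\le cN/\log^3N$ and $2\le k\le cN/\log N$. For any $M$ patterns there are a marking with $|W_\mu|\le C\log^2N$ and a BM with $\|\theta\|_\infty\le N^C$ whose law after $k$ sweeps is within total variation $1/N$ of $\frac1M\sum_\mu\delta_{\tilde\xi^\mu}$. If the scan order may be chosen as a function of the patterns, no marking is needed.*

The last statement has no equilibrium counterpart. Consider the four patterns with $x_1x_2x_3=1$ and all other spins equal to $+1$. No pairwise Gibbs measure approaches their uniform law, since it gives the same product of probabilities to the four even and the four odd values of $(x_1,x_2,x_3)$, the other spins being fixed.

**Corollary 4.2.** *For every $p_{\mathcal D}$ there is a BM with $\|\theta\|_\infty\le N^C$ such that, after two sweeps,*

$$|e_I|\le C\sqrt{|I|/N}\,\log^2N\qquad\text{for every } I .$$

To see this, draw $M=\lfloor cN/\log^3N\rfloor$ independent patterns from $p_{\mathcal D}$. By Hoeffding's inequality, the empirical mean of a nonconstant $x_I$ errs by more than $\sqrt{6|I|\log N/M}$ with probability at most $2N^{-3|I|}$. These probabilities sum to less than one. Theorem 4.1 adds an error of at most $2|I|/M+2/N$. This proves the bound for $|I|\le M$, and it is trivial otherwise. ∎

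The rest of this section proves Theorem 4.1. For $k=2$, the first sweep resets most spins to a reference state and lets a weakly coupled controller select a pattern. In the second sweep, the controller writes part of this pattern, and each of a sequence of layers is then inferred from the preceding one at a larger energy scale. The last layer is strong enough to overwrite the controller.

The difficulty comes from the symmetry of $J$. In the first sweep, each layer feels the random initial state of the next one through the stronger couplings. We therefore need predictions that are spread thinly over many spins.

### 4.1. Predicting spins from other spins

Let $v_i$ be the vector of the values of spin $i$ in the patterns. For a set of sites $V$, define

$$Q_V=\lambda I+\sum_{j\in V}v_jv_j^{\mathsf T},\qquad \operatorname{lev}_V(i)=v_i^{\mathsf T}Q_V^{-1}v_i,\qquad\lambda=N^{-2}.$$

The following is the standard determinant argument of online row sampling and outlier removal (Cohen et al., 2016; Dunagan & Vempala, 2004).

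**Lemma 4.3.** *Let $0<\epsilon<1$.*

*(a) If $\operatorname{lev}_V(i)\le\epsilon$, the vector $c$ with entries $c_j=v_j^{\mathsf T}Q_V^{-1}v_i$ on $V$, and zero elsewhere, satisfies $|c|\le\sqrt\epsilon$ and $|c\cdot\xi^\mu-\xi^\mu_i|\le\sqrt\epsilon/N$ for all $\mu$.*

*(b) A sequence of insertions into $V$, each of a site with current leverage above $\epsilon$, has length at most $CM\log N/\epsilon$. The same holds for deletions.*

For (a), put $f=Q_V^{-1}v_i$. Then $\sum_jc_jv_j=v_i-\lambda f$ and $|c|^2+\lambda|f|^2=\operatorname{lev}_V(i)$. For (b), an insertion multiplies $\det Q_V$ by $1+\operatorname{lev}_V(i)$, and a deletion by $1-\operatorname{lev}_V(i)$. Meanwhile $1\le\det(Q_V/\lambda)\le(1+N^3)^M$, by the bound on the trace. ∎

We apply the lemma with an extra pattern $\xi^0=\mathbf 1$, which is never marked or generated. Set

$$\kappa=32\sqrt{\log N},\qquad\epsilon=\frac1{36\kappa^2},\qquad m=\lceil1/\epsilon\rceil,\qquad L=\lceil14\log_2N\rceil .$$

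Start with empty sets $V_1,\dots,V_L$ and visit the sites in order. Insert $i$ into the first $V_\ell$ for which $\operatorname{lev}_{V_\ell}(i)>\epsilon$. If there is none, call $i$ *spare*. Stop once there are $LMm$ spare sites. By Lemma 4.3(b), we have then visited $O(M\log^3N)\le N/2$ sites. The remaining sites form the *tail* $T$.

Whenever $V_\ell$ rejects $i$, Lemma 4.3(a) supplies a predictor $c^{i,\ell}$, supported on sites of $V_\ell$ that precede $i$.

Cut the spare sites into consecutive groups $W_{\ell\mu}$ of size $m$, in lexicographic order of $(\ell,\mu)$. Mark pattern $\mu$ on $W_\mu=\bigcup_\ell W_{\ell\mu}$, which has size $Lm=O(\log^2N)$. The *layers* are $U_\ell=V_\ell\cup\bigcup_\mu W_{\ell\mu}$, and $U_{L+1}=T$.

A mark is detected by comparing it with its prediction. With $\mathbf e_i$ the coordinate vectors, put

$$d^{\ell\mu}=\frac1{2m}\sum_{i\in W_{\ell\mu}}\xi_i^\mu\,(c^{i,\ell}-\mathbf e_i).$$

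Then $|d^{\ell\mu}|\le\sqrt\epsilon$, and $|d^{\ell\mu}\cdot\tilde\xi^\nu-\delta_{\mu\nu}|\le\sqrt\epsilon/(2N)$ for $0\le\nu\le M$. For $i\notin U_1$, define

$$a^i=\begin{cases}c^{i,\ell}&i\in V_{\ell+1},\\ c^{i,\ell}-2\xi_i^\mu d^{\ell\mu}&i\in W_{\ell+1,\mu},\\ \sum_{\mu\ge1}\xi_i^\mu d^{L\mu}&i\in T.\end{cases}$$

Each $a^i$ is supported on sites $j<i$ of the preceding layer, and

$$|a^i\cdot\tilde\xi^\mu-\tilde\xi^\mu_i|\le\tfrac18\qquad(\mu\ge1). \tag{2}$$

Outside the tail, $|a^i|\le3\sqrt\epsilon=1/(2\kappa)$. In the tail, $|a^i|\le N$ and $|a^i\cdot\mathbf 1|\le1/8$.

### 4.2. The amplifier

We assign weights from the last layer downwards. Let $w_i=N^9$ on $T$, $w_i=16N^{11}$ on $U_L$, and $w_i=256N^{12}$ on $U_{L-1}$. For $j\in U_\ell$ with $\ell\le L-2$, let

$$w_j^2=N^{-2}+\kappa^2\sum_{i\in U_{\ell+1}}w_i^2\,(a^i_j)^2 .$$

Summing over $j$ gives

$$\sum_{j\in U_\ell}w_j^2\le\frac1N+\frac14\sum_{i\in U_{\ell+1}}w_i^2 .$$

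So all weights lie in $[1/N,N^C]$, and our choice of $L$ gives $w_j\le1$ on $U_1$.

The reference state $\rho$ equals $+1$ on $U_L\cup T$ and is drawn uniformly elsewhere. The reaction of the next layer on site $j$ will be

$$R_j(x)=\sum_iw_ia^i_j\,(x_i-\rho_i).$$

It involves only sites after $j$, and it vanishes for $j\in T$. For $j\in U_{L-1}\cup U_L$, the triangle inequality gives $|R_j(x)|\le w_j/8$ for every $x$. For $j$ in a lower layer, Hoeffding's inequality in $(y,\rho)$ gives

$$\mathbb P\big(|R_j(y)|>w_j/8\big)\le2e^{-\kappa^2/256}=2N^{-4}.$$

Likewise $\mathbb P(|a^i\cdot\rho|>1/8)\le2e^{-\kappa^2/32}$ for $i\notin T$. By averaging, we can fix $\rho$ so that

$$|a^i\cdot\rho|\le\tfrac18\ \text{ for all }i,\qquad \mathbb P_y\big(|R_j(y)|\le w_j/8\text{ for all }j\big)\ge1-4N^{-3}. \tag{3}$$

The energy of the amplifier is

$$-E_{\rm amp}=\sum_{i\notin U_1}w_i\,(x_i-\rho_i)\,(a^i\cdot x+b_i).$$

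Here $b_i=\rho_i/2$, except on the controller sites defined below, where $b_i=-a^i\cdot\rho$. The field that it exerts on $j$ is $w_j(a^j\cdot x+b_j)+R_j(x)$, the first term being absent on $U_1$.

### 4.3. The controller

Let $q=\lceil3\log_2N\rceil$. The controller occupies the last $M+(k-1)q\le N/2$ sites, which all lie in the tail. In order, it consists of selector bits $s_1,\dots,s_M$ and registers $G_1,\dots,G_{k-1}$. Register $G_t$ has spins $x_{t,b}$ with $0\le b<q$, read as an integer in binary. We set $x_{k,b}\equiv+1$, which represents the integer $0$, and write $u=\sum_b2^b(1-x_{1,b})/2$ for the content of $G_1$.

Define

$$\alpha_\nu=1+\Big\lfloor\frac{(\nu-1)(2^q-1)}M\Big\rfloor,\qquad \sigma_j(s)=\tilde\xi^1_js_1+\sum_{\nu\ge2}(\tilde\xi_j^\nu-\tilde\xi_j^{\nu-1})s_\nu .$$

For $u\ge1$, let $\mu(u)$ be the index with $\alpha_\mu\le u<\alpha_{\mu+1}$. If $u$ is uniform on $\{1,\dots,2^q-1\}$, then $\mu(u)$ is uniform up to total variation $N^{-2}$. If $s_\nu=\mathbf 1\{u\ge\alpha_\nu\}$ for all $\nu$, then $\sigma_j(s)=\tilde\xi_j^{\mu(u)}$. In any case $|\sigma_j|\le2M$.

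The controller energy is

$$-E_{\rm ctr}=N^6\sum_{t=1}^{k-1}t\sum_bx_{t,b}x_{t+1,b}+\sum_\nu s_\nu\big(u-\alpha_\nu+\tfrac12\big)+\sum_{j\in U_1}(x_j-\rho_j)\big(\sigma_j(s)+3M\rho_ju\big).$$

It exerts fields of modulus at most $N^8$ on the controller. Our machine is $E=N^2(E_{\rm amp}+E_{\rm ctr})$. It is pairwise, and its parameters are polynomially bounded.

### 4.4. The sampling dynamics

We compute the margins before multiplication by $N^2$. Assume the event in (3), and assume that the initial contents $u_1,\dots,u_{k-1}$ of the registers are all nonzero. The latter fails with probability at most $N^{-2}$.

Firstly, we claim that each sweep $t<k$ does three things. It sets all spins outside the controller to $\rho$, it sets $s_\nu=\mathbf 1\{u_t\ge\alpha_\nu\}$, and it shifts the registers by one place. We argue by induction over the updates. Until $G_1$ is updated, $u=u_t\ge1$. Whenever a site $j$ is updated, $|R_j|\le w_j/8$. For $t=1$ this is (3), since the later spins still have their initial values. For $t>1$, $R_j$ vanishes unless $j\in U_L$, where the bound always holds. The updates are then as follows.

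- On $U_1$, we have $\rho_jF_j\ge3M-2M-\frac18$.
- On the other sites outside the controller, $\rho_jF_j\ge w_j(\frac12-\frac18-\frac18)$.
- On the controller, the amplifier and the last sum in $E_{\rm ctr}$ exert no field. Each selector therefore takes the stated value, with margin $1/4$.
- The spin $x_{t',b}$ is coupled to $x_{t'+1,b}$ more strongly than to $x_{t'-1,b}$, by $N^6$, and the selectors contribute at most $N^4$. So it copies $x_{t'+1,b}$, which has not yet been updated.

Secondly, at the start of sweep $k$ we have $u=0$ and $\sigma_j(s)=\tilde\xi^\mu_j$, where $\mu=\mu(u_{k-1})$. As before, $R_j$ vanishes at the update of $j$ unless $j\in U_L$. We claim that each spin now takes the value $\tilde\xi_j^\mu$.

- On $U_1$, we have $F_j=\tilde\xi^\mu_j$.
- On the other sites outside the controller, (2) gives $\tilde\xi_j^\mu F_j\ge w_j(\frac78-\frac12-\frac18)$.
- On the controller, (2) and (3) give $\tilde\xi_j^\mu F_j\ge\frac34N^9-N^8$.

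All margins are at least $1/(4N)$. The probability that any of the $kN$ updates goes wrong is thus at most $N^2e^{-N/2}$. The failure probabilities and the bias of $\mu$ add up to less than $1/N$.

Finally, suppose that the order may be chosen. Sort all $N$ sites without stopping, and move the spare sites, of which there are at least $N/2$, to the end of the order. They form the tail, with $a^i=c^{i,L}$, and we take $U_\ell=V_\ell$ with no marks. Now $|a^i|\le\sqrt\epsilon$ in the tail too, so (3) follows by drawing $\rho$ at random on $U_L$ as well. The rest of the proof is unchanged. ∎

## 5. Longer runs

### 5.1. Optimality of the rate

Corollary 4.2 gives $\mathcal E^{(r)}\le Cr\log^4N/N$. The next result shows that the power of $N$ is the right one.

**Theorem 5.1.** *Fix $r\ge3$. There is $c_r>0$ such that the following holds for all large $N$.*

*(a) For $1\le k\le c_rN/\log N$, there are data on which every BM, with arbitrary parameters, satisfies after $k$ sweeps*

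$$\mathcal E^{(r)}\ge\frac{c_r}{Nk\log(2k)} .$$

*(b) For $B,K\ge2$ with $\log(BK)\le c_rN$, there are data on which every BM with $\|\theta\|_\infty\le B$ satisfies*

$$\mathcal E^{(r)}\ge\frac{c_r}{N\log(BKN)}$$

*at every time $k\le K$, under either dynamics, and also at equilibrium.*

The proof is a counting argument, given in Appendix A. For two sweeps, the worst-case error of the best machine therefore lies between $c_r/N$ and $Cr\log^4N/N$. It remains $N^{-1+o(1)}$ if we allow any polynomial number of sweeps, or equilibrium sampling, with polynomially bounded parameters.

### 5.2. Reversible dynamics

The general theory of Agoritsas et al. concerns reversible chains, whereas Section 4 exploits the scan order. The rate does not depend on this feature.

**Theorem 5.2.** *Let $M\le cN/\log^4N$. For any $M$ patterns there are a marking, a set $\mathcal C$ of at most $C\log^2N$ sites, and a BM with $\|\theta\|_\infty\le e^{C\log^2N}$ with the following property. In continuous time, for every $k\in[C\log^2N,e^N]$, the law of the spins outside $\mathcal C$ is within total variation $1/N$ of the corresponding marginal of $\frac1M\sum_\mu\delta_{\tilde\xi^\mu}$.*

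*Consequently, for every $p_{\mathcal D}$ and $r$, some such machine has $\mathcal E^{(r)}\le Cr\log^4N/N$ throughout this interval.*

The proof is in Appendix B. There, each layer reacts on the earlier ones while it is being written. We use pseudo-inverse couplings, for which this reaction has the correct sign up to a small noise. By Theorem 5.1(b), the rate is again optimal up to logarithms for $r\ge3$.

## 6. Conclusions

The success of $k=1$ on the two-dimensional Ising model does not extend to all data: four spins suffice to keep the training signal away from zero. A second sweep removes the obstruction. For every distribution, the whole signal can then be made as small as $N^{-1/2+o(1)}$, together with the errors on all other correlations of bounded order. Agreement on such observables is therefore weak evidence of generalization, since our machines achieve it while generating fewer than $N$ configurations with high probability.

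These are results about what the generator can represent. We have not shown that gradient training finds these parameters, which are large and hierarchical, or that an exact fixed point exists for $k=2$. Our lower bounds for $k\ge2$ require $r\ge3$, and the optimal rate for pair correlations alone remains open.

## Appendix A. Proof of Theorem 5.1

Let $\|\cdot\|$ denote the root mean square over the sets $I$ of size $r$, applied to vectors of moments.

**A separated family of datasets.** Take a power of two $n\in(N/8,N/4]$, a Hadamard matrix $\mathsf H$ of order $n$, and three disjoint sets $X,Y,Z$ of $n$ sites. For $M\le n^2$, fix distinct pairs of row indices $(a_\mu,b_\mu)$. Each matrix $\Xi\in\{\pm1\}^{M\times n}$ defines a dataset. Its pattern $\mu$ equals row $a_\mu$ of $\mathsf H$ on $X$, row $b_\mu$ on $Y$, row $\mu$ of $\Xi$ on $Z$, and $+1$ elsewhere.

Suppose that $I$ meets $X,Y,Z$ in single sites $i,j,l$. A fraction at least $\gamma_r^2>0$ of all sets $I$ are of this kind, and for them

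$$\langle x_I\rangle=\frac1M\sum_\mu \mathsf H_{a_\mu i}\mathsf H_{b_\mu j}\,\Xi_{\mu l}.$$

The rows of $\mathsf H\otimes\mathsf H$ are orthogonal. Hence, for two matrices $\Xi,\Xi'$, the mean over $(i,j,l)$ of the squared difference of these moments is $\|\Xi-\Xi'\|_F^2/(nM^2)$.

By the Gilbert–Varshamov bound, there are at least $e^{Mn/8}$ matrices that pairwise differ in at least $Mn/4$ entries. The moment vectors of their datasets are $\delta$-separated, with $\delta=\gamma_r/\sqrt M$.

Suppose that each of these vectors is within $\delta/4$ of the moments of some admissible machine. We derive a contradiction for a suitable $M$. Some dataset then has $\mathcal E^{(r)}\ge\gamma_r^2/(16M)$ for every admissible machine, which gives both claims.

**Part (a).** Run $S=\lceil50/\delta^2\rceil$ independent chains. For each machine, the empirical moments have mean-square error at most $1/S$, so they are within $\delta/5$ of their expectations with probability at least $1/2$. By averaging, we can fix the initial states and noises so that this holds for half of the chosen machines. Since $\delta/4+\delta/5<\delta/2$, these machines produce distinct lists of outputs.

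We count the possible lists as in Cover (1965) and Baum & Haussler (1989). Given the earlier updates, the $S$ outcomes of an update at site $i$ are the signs of $S$ affine functions of the $N$ parameters $(h_i,J_{i\cdot})$. For $S\ge N$, there are at most $(eS/N)^N$ such sign patterns. There are $kN$ updates, so

$$Mn/8-\log2\le kN^2\log(eS/N).$$

This is false for $M=\lceil A_rNk\log(2k)\rceil$ when $A_r$ is large enough. The restriction on $k$ ensures $M\le n^2$.

**Part (b).** Round the parameters, and the time if it is continuous, to a grid of spacing $\eta=1/(KN^4)$. Each update probability changes by at most $N\eta$, and the expected number of updates is at most $KN$. By coupling, the law changes by at most $KN^2\eta+N\eta$ in total variation. At equilibrium, each energy changes by at most $N^2\eta$.

In all cases the moments change by $O(N^{-2})$, which is less than $\delta/5$. So the rounded machines are still distinct. There are at most $(BKN)^{CN^2}$ of them, whence $Mn/8\le CN^2\log(BKN)$. This is false for $M=\lceil AN\log(BKN)\rceil$ with $A$ large, and this $M$ is at most $n^2$ by assumption. ∎

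## Appendix B. Proof of Theorem 5.2

We keep $L,q,\alpha_\nu$ and $\sigma_j$ from Section 4, omit the extra pattern $\xi^0$, and set

$$\eta=\frac1{12L},\qquad\epsilon=\frac{\eta^2}{2000\log N},\qquad m=\lceil1/\epsilon\rceil,\qquad\Delta=5\log N .$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $M\times M$ matrices have norm at most $R$, and their expected sum is $\succeq pI$, then their sum is $\succeq\frac p2I$ except with probability $Me^{-p/(8R)}$.

Conjugating by $Q_V^{-1/2}$, and splitting $\lambda I$ into small deterministic pieces, gives the following consequence.

(∗) *If all sites of $V$ have leverage at most $R$, and $V'$ retains each one independently with probability $p$, then $Q_{V'}\succeq\frac p2Q_V$ except with probability $Me^{-p/(8R)}$.*

**The core and the marks.** Reserve the set $\mathcal C$, described below, and $M$ selector sites. From the remaining sites, repeatedly delete one whose leverage exceeds $\epsilon$. By Lemma 4.3(b), this leaves a *core* $V$ with $|V|\ge N/2$. The tail $T$ consists of the selectors and the deleted sites.

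By (∗), there is $V'\subset V$ with $Q_{V'}\succeq Q_V/4$ and $|V\setminus V'|\ge N/8$. Choose disjoint marks $W_\mu\subset V\setminus V'$ of size $m$. Let $\tilde v_j$ and $\tilde Q=\tilde Q_V$ refer to the marked patterns. Then $\tilde Q\succeq Q_{V'}\succeq Q_V/4$, and

$$4mI=\sum_{j\in V}(v_j-\tilde v_j)(v_j-\tilde v_j)^{\mathsf T}\preceq2Q_V+2\tilde Q\preceq10\,\tilde Q .$$

Put $P_{ij}=\tilde v_i^{\mathsf T}\tilde Q^{-1}\tilde v_j$ for $i,j\in V$. These inequalities give $P_{ii}\le8\epsilon+20/m\le28\epsilon$, and so $|P_{ij}|\le28\epsilon$. By Lemma 4.3(a),

$$\sum_jP_{ij}^2\le28\epsilon,\qquad\Big|\sum_jP_{ij}\tilde\xi_j^\mu-\tilde\xi_i^\mu\Big|\le1/N .$$

**Random layers.** Independently give each $j\in V$ a uniform layer $\ell(j)\in\{1,\dots,L\}$, a uniform sign $\rho_j$, and a standard exponential delay $\tau_j$. Write $V_\ell$ for the layers, and define

$$A^\mu_{i\ell}(t)=\tilde\xi^\mu_i\sum_{j\ne i}P_{ij}(\tilde\xi_j^\mu-\rho_j)\,\mathbf 1\{\ell(j)=\ell,\ \tau_j\le t\}.$$

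With probability at least $1-N^{-4}$,

$$\big|A^\mu_{i\ell}(t)-(1-e^{-t})/L\big|\le\eta\qquad\text{for all }i,\ell,\mu\text{ and }t\ge0. \tag{4}$$

Indeed, for fixed $t$ the mean is $(1-e^{-t})/L+O(\epsilon)$. By Hoeffding's inequality, a deviation of $\eta/2$ has probability at most $2e^{-\eta^2/(224\epsilon)}\le N^{-8}$. By monotonicity between jumps, it suffices to check $t=\infty$ and the one-sided limits at each $\tau_j$. For the latter, condition on $\tau_j$ and drop the term $j$, which is $O(\epsilon)$. A union bound gives (4).

By (∗), with high probability $\tilde Q_{V_L}\succeq\tilde Q/(2L)\succeq2I$, and so $\sum_{j\in V_L}\tilde v_j\tilde v_j^{\mathsf T}\succeq I$. Each $i\in T$ then has an exact predictor $a^i$, supported on $V_L$, with $a^i\cdot\tilde\xi^\mu=\xi_i^\mu$ for all $\mu$ and $|a^i|\le\sqrt M$. Fix layers and signs for which this holds and for which (4) fails with probability at most $N^{-3}$ over the delays.

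**The energy.** The set $\mathcal C$ contains $q$ pairs of spins, whose first members encode an integer $u$. It also contains bits $z_1,\dots,z_{n'}$, where $n=\lceil C_1\log N\rceil$ and $n'=(L+1)n$. The *gates* are $g_\ell=z_{(\ell+1)n}$. Our machine is $N^2E$, where

$$\begin{aligned}-E={}&\sum_{i<j\in V}2^{\max(\ell(i),\ell(j))}P_{ij}(x_i-\rho_i)(x_j-\rho_j)+N^{16}\sum_{i\in V}(1-g_{\ell(i)})\rho_ix_i\\&+\sum_{j\in V_1}(x_j-\rho_j)\sigma_j(s)+10N\sum_\nu s_\nu\big(u-\alpha_\nu+\tfrac12\big)\\&+N^6\sum_{i\in T}x_i\big(a^i\cdot x-(1-g_L)\,a^i\cdot\rho\big)\\&+N^{18}\Big[\sum_{\rm pairs}xx'+\sum_{j=1}^{n'}4^{n'-j}z_j\Big(\tfrac12-\sum_{i<j}(1-z_i)\Big)\Big].\end{aligned}$$

Its parameters are at most $e^{C\log^2N}$. Every update on which we rely below has margin at least $1/(2L)$. The probability that one goes wrong before time $e^N$ is thus at most $Ne^{N-N^2/L}$, and we may treat these updates as deterministic. We also use that all clocks ring in a given interval of length $\Delta$, except with probability $N^{-4}$.

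**The clock.** The first three lines exert fields $O(N^{17})$ on $\mathcal C$, so $\mathcal C$ evolves autonomously. At its first ring, each pair freezes at one of its two initial values. From time $\Delta$ on, $u$ is therefore constant and uniformly distributed. Except with probability $N^{-3}$, it is nonzero, and we put $\mu=\mu(u)$.

Since $\sum_{j'>j}4^{-j'}<\frac134^{-j}$, the bits follow the rule $z_j\leftarrow\prod_{i<j}z_i$. Let $f$ be the length of the initial run of ones in $z$. It never decreases, and it increases only when $z_{f+1}$ rings. Each increase absorbs at most one bit that was initially zero. Comparing a Poisson variable of mean $\Delta$ with the binomial number of initial zeros shows that $f(\Delta)<n$ except with probability $N^{-4}$, for $C_1$ large.

After every bit has rung, all bits beyond the run are zero, and $f$ grows by single steps at rate one. So the gates are closed at time $\Delta$ and open permanently at times $t_1<\dots<t_L$. The gaps $t_1-\Delta$ and $t_{\ell+1}-t_\ell$ are sums of between $n$ and $2n$ standard exponentials. For $C_1$ large, they all lie in $[3\Delta,4n]$ except with probability $N^{-3}$.

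**Writing the pattern.** A closed gate dominates all other fields on its layer, which are $O(N^{15})$. By time $2\Delta$ the core therefore equals $\rho$. While $V_L$ stays at $\rho$ and $g_L=0$, the third line exerts no field on the tail. In the second line, the first sum contributes at most $4N$ to the coefficient of a selector, against at least $5N$ from the second sum. Hence $\sigma_j(s)=\tilde\xi_j^\mu$ from time $3\Delta$ until $t_L$.

Let $\tau_j$ be the delay from $t_{\ell(j)}$ to the next ring of $j$. These delays are independent standard exponentials, independent of $\mathcal C$, so we may assume (4). We claim that each core spin $j$ stays at $\rho_j$ until $t_{\ell(j)}+\tau_j$, and equals $\tilde\xi_j^\mu$ afterwards.

We argue by induction over the rings. Suppose that exactly $\ell$ gates are open at time $t$, and that a site $i$ with $\ell(i)\le\ell$ rings. The field from the first sum, multiplied by $\tilde\xi_i^\mu$, is

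$$\sum_{\ell'\le\ell}2^{\max(\ell(i),\ell')}A^\mu_{i\ell'}(t-t_{\ell'}).$$

For $\ell=1$ this is at least $-2\eta$, and the selectors add $1$. For $\ell\ge2$, (4) shows that the terms with $\ell'<\ell$ are positive, and that the sum is at least

$$2^{\ell-1}\Big(\frac1{2L}-\eta\Big)-2^\ell\eta=\frac{2^\ell}{8L}.$$

Before $t_L$, the only other field on an open site comes from the selectors and has the right sign. After $t_L$, the other fields on the core are at most $N^8$, whereas $2^L/(8L)\ge N^{13}$. This proves the claim.

By time $t_L+\Delta$, the core equals $\tilde\xi^\mu$. The third line then exerts the field $N^6\xi_i^\mu$ on each tail site, against at most $N^5$ from the second line. By time $t_L+2\Delta=O(\log^2N)$, all spins outside $\mathcal C$ equal $\tilde\xi^\mu$, and they remain so. The failure probabilities and the bias of $\mu$ add up to less than $1/N$.

For the last assertion, draw $M=\lfloor cN/\log^4N\rfloor$ independent patterns from $p_{\mathcal D}$. Some draw has mean-square error at most $1/M$ on the moments of order $r$. For sets $I$ that avoid $\mathcal C$, the marking and the dynamics change each moment by at most $2r/M+2/N$. The other sets form a fraction at most $r|\mathcal C|/N$. This gives the bound for $r\le M$, and it is trivial otherwise. ∎
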